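# A Critical Rank for Optimization Under Smooth Monotonic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order in the exponent, how many convex subproblems a randomized method needs in the worst case to solve a convex program with an additional constraint $\varphi(g_1(x),\dots,g_m(x))\le 1$, when this constraint may be violated by $\varepsilon$. All functions are continuously differentiable. The $g_i$ are convex, with gradients bounded by $L$ on a domain of radius $R$. In norms averaged over the $m$ coordinates, $\varphi$ has curvature at least $-\beta$ and slope at least a fixed positive multiple of $\beta LR$. Put $K=\beta L^2R^2/(2\varepsilon)$. As $\min\{m,K\}\to\infty$, the logarithm of the optimal number of subproblems is asymptotic to $\frac m2\ln(K/m)$ for $m\le K/e$, and to $K/(2e)$ for $m\ge K/e$. Beyond the critical rank $K/e$, the exponent thus depends neither on the rank nor on the number of variables. The upper bound is attained by a restarted cutting plane method. The lower bound already holds for a constraint on the geometric mean of affine functions.

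**Key words:** Monotonic constraint; Convex multiplicative constraint; Rank of nonconvexity; Restart; Oracle complexity

## 1. Introduction

Many global optimization methods exploit the fact that the nonconvexity of a problem passes through a few scalar quantities. The number of these quantities, called the rank, is commonly taken as the measure of difficulty [8]. We examine this measure for the problem

$$\max\{\langle c,x\rangle \mid x\in D,\ \varphi(g(x))\le 1\}, \tag{Q}$$

in which $D\subset R^n$ is nonempty, compact and convex, $g_1,\dots,g_m$ are convex, and $\varphi$ is increasing. The main example is the convex multiplicative constraint $\prod_{i=1}^m g_i(x)\le1$ of Kuno et al. [9]. It leads to NP-hard problems even with two affine factors [11].

Tuy and Luc [16] solved (Q) by polyblock approximation, with the aim of reaching higher ranks than earlier methods. They proved convergence and, with the help of restarts, solved test problems up to $m=10$. Their work raises the question of how the cost of (Q) must grow with $m$.

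The usual guarantees are exponential in the rank. This is the case for the approximation schemes for quadratic, multiplicative and general low rank problems [4, 12, 17]. The growth of the vertex set also remains the main limitation of polyblock methods [14, 15]. Sampling arguments give bounds of a different kind. For a linear map $g$ on a simplex and a Lipschitz, noise stable outer function, Cheng et al. [3] enumerate $n^{O(\varepsilon^{-2}\ln(1/\varepsilon))}$ points. The dimension-free Helly theorem of [1] has no dependence on $n$, but it involves subfamilies of the constraints, whose number grows with $m$.

We answer the question for smooth, uniformly increasing constraints. The assumptions are (A1)–(A3) in Section 2. They involve the radius $R$ of $D$, a bound $L$ on the gradients of the $g_i$, a bound $\beta$ on the negative curvature of $\varphi$, and a lower bound $\mu$ on its slope. For a tolerance $\varepsilon$ in the constraint, set $K=\beta L^2R^2/(2\varepsilon)$ and

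$$H=H(m,K)=\max_{0<d\le m}\ \frac d2\ln\frac Kd=\begin{cases}\dfrac m2\ln\dfrac Km, & m\le K/e,\\[2mm] \dfrac K{2e}, & m\ge K/e.\end{cases} \tag{1}$$

We show that, for fixed $\beta LR/\mu$ and $\min\{m,K\}\to\infty$, the best randomized method solves

$$\exp\big((1+o(1))H\big)$$

convex subproblems in the worst case. For a multiplicative constraint with a fixed bound $\kappa$ on the relative gradients and tolerance $e^{\varepsilon}$ on the geometric mean, this count is at most $\exp((1+o(1))\kappa^2/(4e\varepsilon))$, however many factors there are.

When $g$ is affine, $g(D)$ lies in an ellipsoid, and an upper bound follows from known covering estimates [6]. Covering fails for convex maps. For instance, let $D$ be the unit ball with coordinates $x_S$ indexed by the subsets of $\{1,\dots,m\}$, and let $g_i(x)=\frac12\sum_{S\ni i}x_S^2$. Then $L=R=1$, yet $g(D)$ contains all $2^m$ points of $\{0,\frac12\}^m$.

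Our main observation is that monotonicity removes this obstacle. A subproblem that misses the optimum yields a tangent map of $g$, and the *mean* error of this map at the optimum is bounded by the *square* of the error of the guess behind the subproblem. Consequently only one affine map has to be guessed accurately. The later corrections are nearly sparse and cost much less. Convex maps therefore have the same exponent as affine maps, including the constant $1/(2e)$. We know of no earlier bound for (Q) with nonlinear convex $g_i$ that is independent of both $m$ and $n$.

Section 2 states the assumptions and normalizes the problem. Section 3 establishes the properties of the subproblems and of the random guesses. The method is analysed in Section 4, and the matching lower bound is proved in Section 5. Section 6 gives a weaker bound, still independent of the rank, when $\varphi$ may have zero slope. Sections 7 and 8 discuss the scope of the results.

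## 2. Preliminary Transformations

We write $|x|$ for the Euclidean norm on $R^n$. On $R^m$ we use the averaged norms

$$\|y\|_p=\Big(\frac1m\sum_{i=1}^m|y_i|^p\Big)^{1/p},$$

so that $\|y\|_1\le\|y\|_2\le\|y\|_4$. The maximum $y\vee z$ and the positive part $y_+$ are taken componentwise, and $\mathbf 1=(1,\dots,1)$.

The following assumptions involve known positive constants $L,R,\beta,\mu$ and a known box $[a,b]\subset R^m$.

**(A1)** Each $g_i$ is convex and continuously differentiable on $R^n$. For $x\in D$ we have $|x|\le R$, $|\nabla g_i(x)|\le L$ and $g(x)\in[a,b]$. Moreover, $0<b_i-a_i\le4LR$.

**(A2)** The function $\varphi$ is continuously differentiable near $[a,b]$ and increasing on $[a,b]$. The function $\varphi(y)+\frac\beta2\|y\|_2^2$ is convex on $[a,b]$.

**(A3)** $\varphi(y')-\varphi(y)\ge\mu\|y'-y\|_1$ whenever $a\le y\le y'\le b$.

The bound on $b-a$ is harmless, since $|g_i(x)-g_i(x^0)|\le2LR$ for any $x,x^0\in D$. No bound is imposed on the curvature of the $g_i$. We put

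$$K=\frac{\beta L^2R^2}{2\varepsilon},\qquad \chi=\frac{\beta LR}{\mu}.$$

A point $x\in D$ is *$\varepsilon$-feasible* if $\varphi(g(x))\le1+\varepsilon$. It is an *$\varepsilon$-solution* if in addition $\langle c,x\rangle$ is at least the optimal value of (Q), taken as $-\infty$ when (Q) is infeasible. To *solve* (Q) is to return an $\varepsilon$-solution or to report correctly that (Q) is infeasible.

A *method* may use $c,g,\varphi$ and random numbers freely, but has access to $D$ only through *convex subproblems*. It submits a closed convex function $f:R^n\to R\cup\{+\infty\}$. It receives the minimizer of least norm of $f$ over $D$, or is told that $f=+\infty$ on $D$. The subproblems $\max\{\langle c,x\rangle\mid x\in D,\ g(x)\le y\}$ of [16] are of this form. Our upper bounds hold whichever minimizer is returned.

Let $N(m,K,\chi)$ be the least $N$ such that some method, using at most $N$ subproblems, solves with probability at least $2/3$ every problem satisfying (A1)–(A3) with these parameters. The number of variables is unrestricted.

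**Multiplicative constraints.** Consider $\prod_i g_i(x)\le1$, with convex, continuously differentiable factors such that

$$g_i(x)\ge\alpha_i>0,\qquad R\,|\nabla g_i(x)|\le\kappa\alpha_i\qquad(x\in D). \tag{2}$$

Take $x^0\in D$ and divide $g_i$ by $\max\{\alpha_i,\ g_i(x^0)-2\kappa\alpha_i\}$. The new factors take values in $[1,1+4\kappa]$ on $D$. For a suitable constant $\tau$, the constraint becomes $\varphi(g(x))\le1$ with

$$\varphi(y)=1-\tau+\frac1m\sum_{i=1}^m\ln y_i. \tag{3}$$

Assumptions (A1)–(A3) hold with $LR=\kappa$, $\beta=1$ and $\mu=1/(1+4\kappa)$. Thus $K=\kappa^2/(2\varepsilon)$, and $\chi$ depends only on $\kappa$. A point of $D$ is $\varepsilon$-feasible exactly when the geometric mean of the original factors is at most $e^\varepsilon$.

**Normalization.** Divide $x$ by $R$, $y$ by $LR$, and $\varphi-1$ by $\beta L^2R^2$. Decreasing $\mu$ if necessary, we may then assume

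$$L=R=\beta=1,\qquad b-a\le4\cdot\mathbf 1,\qquad \mu=\min\{1,1/\chi\},\qquad \varepsilon=\frac{r^2}2,\quad r=K^{-1/2}. \tag{4}$$

We use (4) in Sections 3, 4 and 6. Our algorithms return only $\varepsilon$-feasible points, and report infeasibility if they find none. They are therefore always correct on infeasible problems. In their analysis we fix an optimal solution $x^*$ and write $y^*=g(x^*)$.

## 3. Basic Properties

For $v\in[a,b]$, the function $f_v(z)=\varphi(z)+\frac12\|z-v\|_2^2$ is convex on $[a,b]$. Let

$$\Omega=\{(x,z)\mid x\in D,\ z\in[a,b],\ g(x)\le z\},$$

and consider the convex program

$$\max\{\langle c,x\rangle\mid (x,z)\in\Omega,\ f_v(z)\le1+\varepsilon\}. \tag{5}$$

Since $\varphi$ is increasing, every feasible pair $(x,z)$ of (5) gives an $\varepsilon$-feasible $x$.

To *probe at $v$* is to compute an optimal pair $(\bar x,\bar z)$ of (5) or, if (5) is infeasible, a minimizer $(\bar x,\bar z)$ of $f_v(z)$ over $\Omega$. This takes at most two convex subproblems. The probe yields the *tangent map*

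$$A(x)=g(\bar x)+g'(\bar x)(x-\bar x).$$

We have $A\le g$, and the rows of the matrix of $A$ have norm at most 1.

The probe *succeeds* if (5) has value at least $\langle c,x^*\rangle$, in which case $\bar x$ is an $\varepsilon$-solution. Otherwise it *fails*. If $\|v-y^*\|_2\le r$, the probe succeeds, because $(x^*,y^*)$ is then feasible in (5).

LEMMA 1. *If the probe at $v$ fails, then $f_v(z)\ge1+\varepsilon$ for every $z\in[a,b]$ with $z\ge A(x^*)$.*

*Proof.* Suppose that such a $z$ has $f_v(z)<1+\varepsilon$. For small $t>0$ put $x_t=\bar x+t(x^*-\bar x)$ and $z_t=\bar z+t(z-\bar z)$. Then

$$g(x_t)=(1-t)g(\bar x)+tA(x^*)+o(t)\le z_t+o(t).$$

Hence $z_t'=z_t\vee g(x_t)$ satisfies $z'_t=z_t+o(t)$ and $(x_t,z_t')\in\Omega$. As $f_v$ is convex and Lipschitz on the box,

$$f_v(z_t')\le(1-t)f_v(\bar z)+tf_v(z)+o(t).$$

If (5) is feasible, then $(x_t,z_t')$ is feasible for small $t$, and $\langle c,x_t\rangle>\langle c,\bar x\rangle$. If (5) is infeasible, then $f_v(\bar z)>1+\varepsilon$, so $f_v(z_t')<f_v(\bar z)$ for small $t$. Both conclusions contradict the choice of $(\bar x,\bar z)$. □

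The next proposition shows that a failed probe makes progress.

PROPOSITION 1. *Suppose that the probe at $v$ fails.*

(i) *If $a\le l\le y^*$ and $l^+=l\vee A(x^*)$, then*

$$(4+\mu)\|y^*-l^+\|_1\le4\|y^*-l\|_1+\tfrac12\|l-v\|_2^2-\varepsilon. \tag{6}$$

(ii) *The tangent map by itself satisfies*

$$\|y^*-(a\vee A(x^*))\|_1\le\frac{16}{\mu^2}\,\|y^*-v\|_2^2. \tag{7}$$

*Proof.* (i) Put $E=\|y^*-l\|_1$ and $E^+=\|y^*-l^+\|_1$. Since $l\le l^+\le y^*$, we have $\|l^+-l\|_1=E-E^+$, and (A3) gives $\varphi(l^+)\le1-\mu E^+$. The points $l,l^+,v$ lie in a box with sides at most 4, so

$$\tfrac12\|l^+-v\|_2^2\le\tfrac12\|l-v\|_2^2+4(E-E^+).$$

Adding these two inequalities and applying Lemma 1 to $z=l^+$ gives (6).

(ii) Put $h=y^*-(a\vee A(x^*))$. Then $0\le h\le4\cdot\mathbf 1$, so $\|h\|_2^2\le4\|h\|_1$. Lemma 1 applies to $z=y^*-\frac\mu8h$ and yields

$$1\le f_v(z)\le1-\frac{\mu^2}8\|h\|_1+\|y^*-v\|_2^2+\frac{\mu^2}{64}\|h\|_2^2\le1-\frac{\mu^2}{16}\|h\|_1+\|y^*-v\|_2^2.\qquad\square$$

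To use (6) we must guess the values of known functions at the unknown point $x^*$. Fix an integer $J\ge1$. As in Kelley's method [7], a *model* $\ell$ of $g$ will be the componentwise maximum of the constant $a$ and at most $J+1$ tangent maps. Thus $a\le\ell(x^*)\le y^*$.

Given $\sigma>0$, put $s=(6J+6)^{1/4}\sigma$. Call $\hat x\in R^n$ *good* for $\ell$ if

$$\sum_P\|P(\hat x-x^*)\|_4^4\le s^4,$$

where $P$ runs over the matrices of the tangent maps in $\ell$. A difference of maxima is bounded by the largest difference. Hence a good point satisfies

$$\|\ell'(\hat x)-\ell'(x^*)\|_4\le s \tag{8}$$

for $\ell'=\ell$ and for every model $\ell'$ formed from some of these maps. The proof of the next lemma is the shift argument used for the dual Sudakov inequality [10].

LEMMA 2. *A Gaussian vector $\hat x$ with mean $0$ and covariance $\sigma^2I$ is good for a given model with probability at least $\frac12\exp(-1/(2\sigma^2))$.*

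*Proof.* Let $S=\{h\mid\sum_P\|Ph\|_4^4\le s^4\}$. The expectation of $\|P\hat x\|_4^4$ is at most $3\sigma^4$, so $\Pr\{\hat x\in S\}\ge\frac12$ by Markov's inequality. Since $S=-S$,

$$\Pr\{\hat x\in x^*+S\}=e^{-|x^*|^2/(2\sigma^2)}\,\mathbb E\big[1_S(\hat x)\cosh(\langle x^*,\hat x\rangle/\sigma^2)\big]\ge\tfrac12e^{-1/(2\sigma^2)}.\qquad\square$$

When the vector to be guessed has a small mean, a coarse guess can be sharpened by soft thresholding (cf. [5]).

LEMMA 3. *For $h\in R^m_+$, $z\in R^m$ and $t>0$,*

$$\|(h+z-t\mathbf 1)_+-h\|_2^2\le2t\|h\|_1+4t^{-2}\|z\|_4^4.$$

*Proof.* If $|z_i|\le t$, the error in coordinate $i$ is at most $\min\{h_i,2t\}$, and its square is at most $2th_i$. Otherwise the error is at most $2|z_i|$, and its square is at most $4z_i^4/t^2$. □

We also need one accurate guess. It rests on a standard estimate for spherical caps.

LEMMA 4. *Let $u$ be uniformly distributed on the unit sphere of $R^d$, let $x\ne0$, and let $0<\omega\le1$. The probability that the distance from $x$ to the line spanned by $u$ is at most $\omega|x|$ lies between $\omega^{d-1}/(2d)$ and $\omega^{d-1}$.*

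*Proof.* The case $d=1$ is trivial. Otherwise put $k=(d-1)/2$. The squared sine of the angle between $x$ and $u$ has the beta distribution with parameters $k,\frac12$. The probability is therefore

$$\frac{\omega^{d-1}}{\mathrm B(k,\frac12)}\int_0^1t^{k-1}(1-\omega^2t)^{-1/2}\,dt.$$

The integral lies between $1/k$ and $\mathrm B(k,\frac12)$, and $k\,\mathrm B(k,\frac12)\le k\pi\le2d$. □

From now on $\eta=K^{-1/11}$. The following is a sampling version of the covering estimates for ellipsoids in [6].

PROPOSITION 2. *Let $K$ be sufficiently large, and let $P$ be an $m\times n$ matrix with rows of norm at most 1. From $P$ and $K$ one can generate a random point $\tilde x$ such that, for every $x^*$ with $|x^*|\le1$,*

$$\Pr\{\|P(\tilde x-x^*)\|_2\le(1-2\eta)r\}\ge\exp\big(-H-O(K^{10/11})\big). \tag{9}$$

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $P/\sqrt m$, so that $\sum\lambda_j^2\le1$. Put $\rho=(1-3\eta)r\ge r/2$, and let $d$ be the number of singular values exceeding $\rho$. Then $d\le\min\{m,4K\}$. If $d=0$, take $\tilde x=0$.

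Otherwise split $1,\dots,d$ into consecutive groups of size $q=\lceil\sqrt K\rceil$, the last possibly smaller. There are $O(\sqrt K)$ groups. Let $\Lambda_k$ be the largest singular value in group $k$, and let $X_k$ be the span of the right singular vectors of this group. Draw independently a uniform unit vector $u_k\in X_k$ and a uniform number $t_k\in[-1,1]$ for each $k$. Set $\tilde x=\sum_kt_ku_k$.

Let $x_k^*$ be the projection of $x^*$ on $X_k$. By Lemma 4, with probability at least $\frac{\eta r}{4q}(\rho/\Lambda_k)^q$ we have

$$|x_k^*-\langle x^*,u_k\rangle u_k|\le\frac\rho{\Lambda_k}|x_k^*|,\qquad|t_k-\langle x^*,u_k\rangle|\le\eta r. \tag{10}$$

Suppose that (10) holds for all $k$, and put $x'=\sum_k\langle x^*,u_k\rangle u_k$. The spaces $X_k$ and their common orthogonal complement have mutually orthogonal images under $P$. On that complement, all singular values are at most $\rho$. Hence

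$$\|P(x^*-x')\|_2^2\le\rho^2|x^*|^2\le\rho^2,\qquad\|P(\tilde x-x')\|_2^2\le(\eta r)^2\sum_k\Lambda_k^2\le(\eta r)^2.$$

Thus the event in (9) occurs.

For $k\ge2$, $\Lambda_k$ is at most each of the $q$ singular values in group $k-1$. So the negative logarithm of the probability that (10) holds for all $k$ is at most

$$O(\sqrt K\ln K)+\sum_{j\le d}\ln(\lambda_j/\rho).$$

By the inequality of arithmetic and geometric means, the sum is at most

$$\frac d2\ln\frac1{d\rho^2}=\frac d2\ln\frac Kd+d\ln\frac1{1-3\eta}\le H+O(\eta K).\qquad\square$$

## 4. Solution Method

A run of the method first builds a model from coarse guesses, which locates $y^*$ roughly. For low rank, a uniform guess near this location completes the run. For high rank, the model is replaced by a single tangent map, whose value at $x^*$ is guessed accurately. The run then adds further cuts and updates this guess by thresholding.

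Let $\Pi$ be the componentwise projection on $[a,b]$. Call the rank *low* if $m<K^{10/11}$, and *high* otherwise. Put

$$\gamma=\frac4{4+\mu},\qquad J=\Big\lceil\frac{\ln(4K^2)}{\ln(1/\gamma)}\Big\rceil,\qquad t=K^{-3/10},\qquad\sigma^2=\begin{cases}J/m&\text{for low rank,}\\K^{-9/10}&\text{for high rank,}\end{cases}$$

and $s=(6J+6)^{1/4}\sigma$ as before. Each draw of $\hat x$ below is a fresh Gaussian vector with mean $0$ and covariance $\sigma^2I$.

ALGORITHM (one run)

*Initialization.* Let $\ell$ be the constant model $a$.

*Step 1.* Repeat $J$ times: draw $\hat x$, probe at $\Pi\ell(\hat x)$ to obtain $A$, and replace $\ell$ by $\ell\vee A$.

*Step 2.* Draw $\hat x$ and set $w=\Pi\ell(\hat x)$. If the rank is low, draw $v$ uniformly from the ball $\|v-w\|_2\le5s/\sqrt\mu$, probe at $\Pi v$, and stop.

*Step 3.* Probe at $w$ to obtain $A$, and reset $\ell=a\vee A$. Generate $\tilde x$ by Proposition 2 for the matrix of $A$. Set $v=\Pi A(\tilde x)$.

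*Step 4.* Repeat $J$ times: probe at $v$ to obtain $A$, put $\ell^+=\ell\vee A$, draw $\hat x$, and set

$$v\leftarrow\Pi\big(v+(\ell^+(\hat x)-\ell(\hat x)-t\mathbf 1)_+\big),\qquad\ell\leftarrow\ell^+.$$

Runs are repeated independently. Only the best $\varepsilon$-feasible point found is kept from one run to the next.

THEOREM 1. *Assume* (A1)–(A3), *fix $\chi$, and let $\min\{m,K\}\to\infty$. One run solves $O(\ln K)$ convex subproblems. If* (Q) *is feasible, the run finds an $\varepsilon$-solution with probability at least $\exp(-(1+o(1))H)$, uniformly in $n$ and the data. Consequently*

$$\ln N(m,K,\chi)\le(1+o(1))H(m,K).$$

*Proof.* Implied constants depend only on $\chi$. A run makes at most $2J+1=O(\ln K)$ probes.

Call a run *favourable* if three conditions hold:

- Each $\hat x$ is good for the current model (for $\ell^+$ in Step 4).
- For low rank, the point $v$ of Step 2 satisfies $\|v-y^*\|_2\le r$.
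- For high rank, the event in (9) occurs in Step 3.

We first follow a run in which the Gaussian draws are good and all probes so far have failed. Write $E=\|y^*-\ell(x^*)\|_1$.

*Steps 1 and 2.* Initially $E\le4$. By (6) and (8), each repetition of Step 1 replaces $E$ by at most $\gamma E+s^2/(2(4+\mu))$. We have $4\gamma^J\le K^{-2}$ and $s\ge\sigma\ge r$. So at the end of Step 1,

$$E\le K^{-2}+\frac{s^2}{2\mu}\le\frac{3s^2}{2\mu}.$$

Since $\|y^*-\ell(x^*)\|_2^2\le4E$, another use of (8) gives

$$\|y^*-w\|_2\le2\sqrt E+s\le4s/\sqrt\mu. \tag{11}$$

*Low rank.* By Lemma 2, applied conditionally at each draw, all $J+1$ Gaussian draws are good with probability at least $\exp(-O(m+\ln K))$. In that event, either a probe has already succeeded or (11) holds. If (11) holds, the ball of Step 2 contains the ball of radius $r$ about $y^*$. The run is then favourable, and its last probe succeeds, with conditional probability at least

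$$\Big(\frac{r\sqrt\mu}{5s}\Big)^m=\exp\Big(-\frac m2\ln\frac Km-O(m\ln\ln K)\Big).$$

For large $K$ we have $m<K^{10/11}\le K/e$, so $H=\frac m2\ln\frac Km\ge\frac m{22}\ln K$. Both $m\ln\ln K$ and $\ln K$ are thus $o(H)$, which proves the claim for low rank.

*High rank.* By Lemma 2 and Proposition 2, applied conditionally, the run is favourable with probability at least

$$\big(\tfrac12e^{-K^{9/10}/2}\big)^{2J+1}\exp\big(-H-O(K^{10/11})\big)=\exp\big(-H-O(K^{10/11})\big).$$

Taking $d=K^{10/11}$ in (1) gives $H\ge\frac1{22}K^{10/11}\ln K$, so the error term is $o(H)$. It remains to show that a favourable run contains a successful probe.

Suppose that all its probes fail. By (7) and (11), after Step 3 we have $E\le256s^2/\mu^3$. Also $\ell(x^*)=\Pi A(x^*)$ at this point, because $A(x^*)\le b$. Since $\Pi$ is nonexpansive,

$$\|v-\ell(x^*)\|_2\le(1-2\eta)r.$$

Consider a repetition of Step 4 and put $h=\ell^+(x^*)-\ell(x^*)\ge0$. As $E$ never increases in Step 4, $\|h\|_1\le256s^2/\mu^3$. By (8), the vector $\ell^+(\hat x)-\ell(\hat x)$ is within $2s$ of $h$ in the norm $\|\cdot\|_4$. Lemma 3 and the inclusion $\ell^+(x^*)\in[a,b]$ show that the repetition increases $\|v-\ell(x^*)\|_2$ by at most

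$$\big(512\,ts^2/\mu^3+64\,s^4/t^2\big)^{1/2}=O(J^{1/2}K^{-3/5}).$$

The total increase is $O(J^{3/2}K^{-3/5})$. For large $K$ this is less than $\eta r=K^{-13/22}$. Hence $\|v-\ell(x^*)\|_2\le(1-\eta)r$ at every probe of Step 4, and so

$$\tfrac12\|v-\ell(x^*)\|_2^2-\varepsilon\le-\eta\varepsilon.$$

By (6), each repetition now replaces $E$ by at most $\gamma E-\eta\varepsilon/5$. After $J$ repetitions,

$$E\le4\gamma^J-\frac{\eta\varepsilon}5\le K^{-2}-\frac1{10}K^{-12/11}<0,$$

which is impossible.

Finally, let $p$ be the lower bound obtained for the probability of success. Then $\lceil2/p\rceil$ runs all fail with probability at most $e^{-2}<1/3$. In both cases $\ln J=o(H)$, so the bound on $N$ follows. □

## 5. Worst-Case Examples

We hide one feasible point outside a convex set that contains no $\varepsilon$-feasible point. Attaching a random spike to a convex body is a familiar device for oracle lower bounds; see [2].

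THEOREM 2. *Fix $\kappa>0$, put $K=\kappa^2/(2\varepsilon)$, and let $\min\{m,K\}\to\infty$. Suppose that a method solves, with probability at least $2/3$, every problem with a multiplicative constraint of $m$ affine factors satisfying* (2). *Then it uses at least $\exp((1-o(1))H)$ convex subproblems in the worst case.*

*Proof.* Let $m_*=\min\{m,K/e\}$, and let $d$ be the largest even integer below $m_*$. Then $d\to\infty$. Since $H=\frac{m_*}2\ln(K/m_*)$ and $\ln(K/m_*)\ge1$,

$$\frac d2\ln\frac Kd=(1-o(1))H,\qquad d^{3/4}+\ln K=o(H). \tag{12}$$

*The factors.* Take $n=d$, $R=1$ and $c=0$. Define

$$p(\theta)=\sqrt{2/d}\,(\cos j\theta,\sin j\theta)_{j=1}^{d/2},\qquad p_i=p(2\pi i/m).$$

Each $p_i$ is a unit vector. Because $d<m$, the discrete orthogonality relations give $\frac1m\sum_ip_ip_i^T=I/d$. Let $B$ be the unit ball, put $\xi=d^{-1/4}$, and let

$$Z=\{x\in B\mid|\langle p_i,x\rangle|\le\xi,\ i=1,\dots,m\}.$$

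For large $d$ we have $\operatorname{vol}Z\ge\frac12\operatorname{vol}B$. Indeed, $|p'(\theta)|\le d/2$, so each $p_i$ is within $\pi/(2d)\le\xi/2$ of one of the $d^2$ vectors $p(2\pi k/d^2)$. By Lemma 4, the proportion of $x\in B$ whose inner product with at least one of these vectors exceeds $\xi/2$ in absolute value is at most $d^2(1-\xi^2/4)^{(d-1)/2}$. This tends to zero.

Put

$$g_i(x)=1+\kappa(\xi+\langle p_i,x\rangle),\qquad\Phi(x)=\frac1m\sum_i\ln g_i(x).$$

On $Z$ we have $1\le g_i\le1+2\kappa\xi$, so (2) holds with $\alpha_i=1$. Moreover,

$$\nabla^2\Phi\preceq-\frac{\kappa^2}{d(1+2\kappa\xi)^2}\,I\quad\text{on } Z. \tag{13}$$

*The sets.* The values of $\Phi$ on $Z$ lie in $[0,2\kappa]$, which is covered by $O(K^2)$ intervals of length $\varepsilon/d$. Hence there is a $\tau$ for which

$$U=\{u\in\operatorname{int}Z\mid\tau-\varepsilon/d\le\Phi(u)\le\tau\}$$

satisfies $\operatorname{vol}B/\operatorname{vol}U=O(K^2)$. Take $\varphi$ as in (3), so that the constraint is $\Phi(x)\le\tau$. Dividing the factors by $e^\tau$ puts it in the form $\prod g_i\le1$ without changing $\kappa$. Define the compact convex sets

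$$D_0=\{x\in Z\mid\Phi(x)\ge\tau+\varepsilon+\varepsilon/d\},\qquad D_u=\operatorname{conv}(D_0\cup\{u\})\quad(u\in U).$$

The set $D_0$ contains no $\varepsilon$-feasible point, while $D_u$ contains the feasible point $u$.

*A volume estimate.* Let $W\subset U$ have positive volume, and suppose that its centroid $\bar u$ is not in $\operatorname{int}D_0$. Since $\bar u\in\operatorname{int}Z$, we have $\Phi(\bar u)\le\tau+\varepsilon+\varepsilon/d$. Let $V$ be the mean of $|u-\bar u|^2$ over $W$. Averaging the Taylor bound given by (13) over $W$, we obtain

$$\tau-\frac\varepsilon d\le\Phi(\bar u)-\frac{\kappa^2V}{2d(1+2\kappa\xi)^2}.$$

It follows that

$$V\le\Big(1+\frac2d\Big)(1+2\kappa\xi)^2\frac dK.$$

Among sets of volume $\rho^d\operatorname{vol}B$, a ball has the least mean squared distance from its centroid, namely $\rho^2/(1+2/d)$. Therefore

$$\operatorname{vol}W\le e^2(1+2\kappa\xi)^d(d/K)^{d/2}\operatorname{vol}B\le p_0\operatorname{vol}U, \tag{14}$$

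where $p_0=\exp(-(1-o(1))H)$ by (12). Since $p_0<1$, the centroid of $U$ itself lies in $\operatorname{int}D_0$. In particular, $D_0\neq\emptyset$.

*One subproblem.* Let a method submit $f$. If $f=+\infty$ on $D_0$, let $S=\{x\mid f(x)<+\infty\}$. Otherwise let $x^0$ be the answer for $D_0$, and put

$$S=\{x\mid f(x)<f(x^0)\}\cup\{x\mid f(x)\le f(x^0),\ |x|<|x^0|\}.$$

In both cases $S$ is convex and disjoint from $D_0$. The answers for $D_u$ and $D_0$ agree whenever $D_u\cap S=\emptyset$.

If $S\ne\emptyset$, choose $\nu\ne0$ and $h$ such that $\langle\nu,x\rangle\le h$ on $D_0$ and $\langle\nu,x\rangle\ge h$ on $S$. If $\langle\nu,u\rangle<h$, every point of $D_u\setminus D_0$ satisfies the same strict inequality, so $D_u\cap S=\emptyset$. The answers can thus differ only for $u$ in $W=\{u\in U\mid\langle\nu,u\rangle\ge h\}$. This set either has volume zero or has its centroid outside $\operatorname{int}D_0$. By (14), $\operatorname{vol}W\le p_0\operatorname{vol}U$.

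*All subproblems.* Let the method use at most $N$ subproblems, and let $u$ be uniform on $U$. For each value of the method's random numbers, its runs on $D_0$ and $D_u$ coincide with probability at least $1-Np_0$. It reports infeasibility with probability at least $2/3$ on $D_0$, and at most $1/3$ on each $D_u$. Hence $Np_0\ge1/3$. □

COROLLARY 1. *For every fixed $\chi>0$,*

$$\ln N(m,K,\chi)=(1+o(1))H(m,K)\qquad\text{as }\min\{m,K\}\to\infty.$$

*For every fixed $\kappa>0$, the same formula holds with $K=\kappa^2/(2\varepsilon)$ for multiplicative constraints satisfying* (2), *whether the factors are convex or affine.*

*Proof.* The upper bounds follow from Theorem 1 and Section 2. The examples of Theorem 2 satisfy (A1)–(A3) on $[1,1+2\kappa]^m$ with $\beta=1$, $LR=\kappa$ and $\mu=1/(1+2\kappa)$. For them $\chi=\kappa(1+2\kappa)$, which takes every positive value. □

## 6. Constraints That Are Not Strictly Increasing

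Without (A3), Proposition 1 no longer gives a contraction. A bound independent of the rank still holds, with $K/(2e)$ replaced by nearly $K/2$ and with a tolerance in the objective. We obtain it by adding noise to Polyak's switching method [13].

Assume (A1), (A2) and the normalization (4), apart from its condition on $\mu$. Scale $c$ so that $|c|\le1$. Let $F=\varphi\circ g$, and let $M$ bound $|\nabla F|$ on $D$. Given $\delta,\zeta\in(0,1]$, put

$$\alpha=(1+3\zeta)K,\qquad h=\frac\zeta{2+2\alpha M^2},\qquad\lambda=\frac12\min\{\zeta h,\alpha\delta^2\},\qquad T=\Big\lceil\frac{\alpha+2}{2\lambda}\Big\rceil.$$

Let $\Pi_D$ be the Euclidean projection on $D$; computing it is one convex subproblem. Start at $\Pi_D(0)$, and move from $x$ to $x^+$ as follows.

*Objective step.* If $F(x)\le1+\varepsilon$, set $x^+=\Pi_D(x+\delta c)$.

*Constraint step.* Otherwise put $p=\nabla F(x)$, $G=\frac1mg'(x)^Tg'(x)$ and $S=I-hG$. Draw a centred Gaussian vector $w$ with covariance $\alpha^{-1}(S^{-1}-I)$, and set $x^+=\Pi_D(x-hS^{-1}p+w)$.

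Here $G\succeq0$, $\operatorname{tr}G\le1$ and $h\le\frac12$. Thus $\frac12I\preceq S\preceq I$ and $\det S\ge1-h$.

THEOREM 3. *Under these assumptions, let* (Q) *be feasible. For all $m$, $n$ and $K>0$, with probability at least $\frac12\exp(-(1+3\zeta)K/2)$, the method reaches within $T$ steps an $\varepsilon$-feasible point $x$ with $\langle c,x\rangle\ge\langle c,x^*\rangle-\delta$.*

*Proof.* Put $\Delta=x-x^*$ and $V(x)=\exp(-\frac\alpha2|\Delta|^2)$. We show that

$$\mathbb E\,V(x^+)\ge e^\lambda V(x) \tag{15}$$

whenever $x$ is not yet a point of the required kind. Projection on $D$ can only increase $V$, so we may ignore it.

In an objective step, $\langle c,\Delta\rangle<-\delta$. Hence $|\Delta+\delta c|^2\le|\Delta|^2-\delta^2$, which gives (15).

In a constraint step, put $y=g(x)$ and $z=a\vee(y-g'(x)\Delta)$. Convexity of $g$ gives $a\le z\le y^*$. We also have $z-y\ge-g'(x)\Delta$ and $\|z-y\|_2^2\le\Delta^TG\Delta$. Since $\nabla\varphi(y)\ge0$, assumption (A2) yields

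$$1\ge\varphi(z)\ge F(x)-\langle p,\Delta\rangle-\tfrac12\Delta^TG\Delta.$$

Thus $2\langle p,\Delta\rangle+\Delta^TG\Delta\ge2\varepsilon=1/K$. For $u=\Delta-hS^{-1}p$ it follows that

$$u^TSu=|\Delta|^2-h\big(\Delta^TG\Delta+2\langle p,\Delta\rangle\big)+h^2p^TS^{-1}p\le|\Delta|^2-\frac hK+2h^2M^2.$$

A Gaussian integral gives

$$\mathbb E\exp\big(-\tfrac\alpha2|u+w|^2\big)=(\det S)^{1/2}\exp\big(-\tfrac\alpha2u^TSu\big).$$

Using $\ln(1-h)\ge-h(1+2h)\ge-h(1+\zeta)$ and $2\alpha hM^2\le\zeta$, we find

$$\ln\frac{\mathbb E\,V(x^+)}{V(x)}\ge\frac h2\big(-(1+\zeta)+(1+3\zeta)-\zeta\big)=\frac{\zeta h}2.$$

This proves (15).

Let $x^k$ be the $k$th iterate and $\theta$ the first index at which the required point is reached. By (15), the process $e^{-\lambda k}V(x^k)$, stopped at $\theta$, is a submartingale. Since $V\le1$ and $|x^0-x^*|\le1$,

$$e^{-\alpha/2}\le V(x^0)\le\Pr\{\theta\le T\}+e^{-\lambda T}\le\Pr\{\theta\le T\}+e^{-\alpha/2-1}.$$

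The theorem follows. □

## 7. Discussion

(1) The scale of the tolerance matters. The saturation at $m=K/e$ for multiplicative constraints refers to a tolerance on the geometric mean. A tolerance $e^{\varepsilon_0}$ on the product itself corresponds to $\varepsilon=\varepsilon_0/m$. For fixed $\kappa$ and $\varepsilon_0\le\kappa^2/(2e)$, Corollary 1 then gives the optimal count

$$\big(\kappa^2/(2\varepsilon_0)\big)^{(1+o(1))m/2}\qquad(m\to\infty).$$

Similarly, if $LR$ grows with the size of the problem, so does $K$.

(2) Monotonicity cannot be omitted. Take $m=1$, $g(x)=\frac12|x|^2$, $\varphi(y)=\frac32-y$ and $\varepsilon=\frac14$. Let $D_0$ be the ball of radius $\frac12$ about the origin, and attach a uniformly chosen unit vector $u$. The last two parts of the proof of Theorem 2, with Lemma 4 in place of (14), show that at least $\frac13(4/3)^{(n-1)/2}$ subproblems are needed. Here the rank is one and $\varphi$ is affine.

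(3) In [16], restarts were introduced to limit the storage of vertices. Under (A1)–(A3), Theorems 1 and 2 show that independent restarts of a short run already attain the optimal exponent. The model of a run holds $O(\ln K)$ tangent maps. Apart from the subproblems, a run needs only gradients of $g$, evaluations of the model, random draws and at most one singular value decomposition.

(4) We assume exact arithmetic and exact solution of the subproblems. The $o(1)$ term in Theorem 1 decays slowly, and we make no claim about the practical speed of the algorithm with the stated parameters.

## 8. Conclusion

For smooth, uniformly increasing constraints with fixed $\chi$, formula (1) gives the asymptotic logarithm of the number of convex subproblems needed for (Q). It grows with the rank up to $K/e$ and is constant afterwards, and it is the same for convex inner functions as for affine ones. Two questions remain open. One is whether the constant $1/(2e)$ can be attained without (A3), where Theorem 3 gives constants arbitrarily close to $1/2$. The other is whether a deterministic method can attain it with polynomial work per subproblem.
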